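\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\M}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{clmspan}
\DeclareMathOperator{\tr}{tr}

\title{The complexity of canonical polyadic decomposition over finite fields when one factor matrix is known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how hard it is to complete a rank-$R$ canonical polyadic decomposition of a 3-dimensional tensor over $\F_q$ when one factor matrix is known. If deleting $P$ rows of that matrix leaves only multiples of linearly independent vectors, we solve the problem in $q^{O(P^{3/2}R^{1/2})}$ time up to polynomial factors, improving on $q^{O(PR)}$. For fixed $q$, the Exponential Time Hypothesis (ETH) implies that the new exponent is optimal up to a factor subpolynomial in $P$. When no factor matrix is known, we obtain time $q^{\sqrt{2R}}$, again up to polynomial factors, if the slices along one axis span a space of dimension $R$. For dimension $R-1$, ETH already rules out time $2^{o(R/\log^2R)}$.
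\end{abstract}

\section{Introduction}
Let $\T$ be a $n_0\times n_1\times n_2$ tensor over a finite field $\F$ with $q$ elements. Matrices $A\in\F^{R\times n_0}$, $B\in\F^{R\times n_1}$, $C\in\F^{R\times n_2}$ are the \textit{factor matrices} of a rank-$R$ canonical polyadic decomposition (CPD) of $\T$ if
\[\T=\sum_{0\le r<R} A_{r,:}\times B_{r,:}\times C_{r,:}.\]

Deciding whether such matrices exist is NP-complete \cite{hastad}, but once two of them are known, the third is found from a linear system. We study the case in between, which we call \textit{completion}: given $\T$ and $A$, return suitable $B$ and $C$ or report that there are none.

Completion is the inner step of Yang's fixed-parameter algorithm for CPD \cite{yang-fpt}. That step row-reduces $A^\intercal$ and enumerates the summands whose columns still have more than one nonzero element. Accordingly, we define the \textit{defect} of $A$ as
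\[P:=\min_{S\in\mathrm{GL}(n_0,\F)}\left(\#\textrm{ of columns of } SA^\intercal \textrm{ with at least two nonzero elements}\right).\]
Equivalently, $P$ is the fewest rows whose deletion leaves only multiples of linearly independent vectors, so $P\le R-\rank(A)$. The running time in \cite{yang-fpt} is $O^*(q^{O(PR)})$, with an exponent that is linear in $R$ even for $P=1$. Over the real and complex numbers, CPD with a known factor matrix has been studied mainly to obtain uniqueness conditions \cite{domanov} \cite{sorensen}. To our knowledge, nobody has asked for the worst-case complexity of completion.

We show that the right exponent is essentially $P^{3/2}R^{1/2}$. In particular, for fixed $q$, completion takes subexponential time with respect to (w.r.t.) $R$ whenever $P=o(R^{1/3})$. The upper bound is proven in Section \ref{upper} and the lower bound in Section \ref{lower}.

\begin{theorem}
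\label{main}
If $A$ has $R$ rows and defect $P$, completion can be solved deterministically in $O^*\big(q^{O(P^{3/2}R^{1/2})}\big)$ time and polynomial space.
\end{theorem}

\begin{theorem}
\label{main-lower}
Fix $\F$. Given a 3-CNF formula with $m$ clauses and an integer $P\ge1$, one can construct, in time polynomial in $m$ and $P$, a completion instance with defect $P$ that is solvable if and only if the formula is satisfiable, and whose $R$ satisfies
\[m\le P^{3/2}R^{1/2}\le (m+P^2)\cdot 2^{O(1+\sqrt{\log P})}.\]
Consequently, assuming the Exponential Time Hypothesis (ETH):
\begin{itemize}
    \item completion with $P=1$ cannot be solved in $O^*(2^{o(\sqrt R)})$ time;
    \item for any $0\le\gamma\le1$ and $\varepsilon>0$, completion with $P\le R^\gamma$ cannot be solved in $O^*\big(2^{R^{(1+3\gamma)/2-\varepsilon}}\big)$ time.
\end{itemize}
\end{theorem}

We then ask whether the square root survives when $A$ is unknown. Let $R_0$ be the dimension of the span of the slices $\T_{i,:,:}$. Every rank-$R$ CPD has $\rank(A)\ge R_0$, and hence defect at most $R-R_0$. Section \ref{unknown} shows that the square root survives for $R=R_0$, and under ETH is lost for $R=R_0+1$.

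\begin{theorem}
\label{minimal}
Given a $R$-dimensional space of matrices over $\F$, a maximal linearly independent set of rank-1 matrices in it can be found deterministically in $O^*(q^{\sqrt{2R}})$ time and polynomial space. In particular, rank-$R$ CPD with $R=R_0$ can be solved within these bounds.
\end{theorem}

\begin{theorem}
\label{minimal-lower}
Fix $\F$ and assume ETH. Then the existence of a rank-$R$ CPD cannot be decided
\begin{enumerate}[(a)]
    \item in $O^*(2^{o(\sqrt R)})$ time on instances with $R=R_0$;
    \item in $O^*(2^{o(R/\log^2R)})$ time on instances with $R=R_0+1$.
\end{enumerate}
\end{theorem}

The best earlier bound we know of for $R=R_0$ is $O^*(q^{\min(R,n_1,n_2)})$ \cite{yang-faster} \cite{yang-max}. Finding a rank-1 matrix in a linear space is NP-hard \cite{bfs}, and the faster methods we know of are heuristic \cite{kernel}, assume a generic real or complex input \cite{jlv}, or return a real approximation \cite{bks}. Table \ref{results} summarizes our bounds. We do not improve the worst-case running time of CPD for unrestricted $R$.

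\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & earlier algorithm & our algorithm & lower bound under ETH\\
\hline
$A$ known, defect $P$ & $O(PR)$ \cite{yang-fpt} & $O(P^{3/2}R^{1/2})$ & $P^{3/2-o(1)}R^{1/2}$\\
\hline
$A$ unknown, $R=R_0$ & $O(R)$ \cite{yang-faster} & $\sqrt{2R}$ & $\sqrt R$\\
\hline
$A$ unknown, $R=R_0+1$ & $O(R)$ \cite{yang-faster} & -- & $R/\log^2R$\\
\hline
\end{tabular}
\caption{Worst-case exponent of $q$ in the running time. Lower bounds are for fixed $q$ and omit constant factors.}
\label{results}
\end{table}

\subsection{Notation}
\begin{itemize}
    \item Indices start at 0, $[n]:=\{0,\dots,n-1\}$, and slices are written as in NumPy.
    \item $\times$ is the outer product, $\circ$ is the elementwise product, and $O$ is a zero matrix.
    \item As in \cite{yang-fpt}, a nonzero vector is \textit{normalized} if its first nonzero element is 1, and \textit{monomial} if it has only one nonzero element.
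    \item $O^*$ hides factors polynomial in $q$, $R$, and the side lengths of the input.
    \item We use ETH only through the following consequence \cite{ipz}: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in $2^{o(m)}$ time.
    \item In our reductions a Boolean variable may receive any value in $\F$. A value outside $\{0,1\}$ satisfies no literal, so allowing such values does not affect satisfiability.
\end{itemize}

\section{Proof of the upper bound}
\label{upper}

\subsection{Row reduction}
\label{row}
We start from the formulation in \cite{yang-fpt}. Normalize the nonzero rows of $A$ and weight each resulting vector by its multiplicity. Maximizing the number of monomial columns of $SA^\intercal$ amounts to choosing a linearly independent set of maximum weight. The greedy rule proposed as a heuristic in \cite{yang-fpt} is in fact optimal here, because it is the matroid greedy algorithm \cite{edmonds}. It returns $K:=\rank(A)$ vectors, and we take an invertible $S$ that sends them to the first $K$ unit vectors.

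Let $D_i:=\sum_jS_{i,j}\T_{j,:,:}$. If $D_i\ne O$ for some $i\ge K$, there is no solution. For $i<K$, let $\chi_i$ count the monomial columns of $SA^\intercal$ supported on row $i$, so that $\sum_i\chi_i\le R$. The corresponding summands appear in no other slice, and they can add up to any matrix of rank $\le\chi_i$. Completion is therefore equivalent to finding $U\in\F^{n_1\times P}$ and $V\in\F^{n_2\times P}$ such that (s.t.)
\begin{equation}
\label{system}
\forall i\in[K]:\ \rank(D_i-U\Lambda_iV^\intercal)\le\chi_i,
\end{equation}
where the diagonal matrix $\Lambda_i$ lists the elements in row $i$ of the $P$ columns with at least two nonzero elements. From $U$ and $V$, we recover $B$ and $C$ by matrix rank factorization.

The case $P=0$ is immediate, so assume $P\ge1$. We also assume $\rank(D_i)\le\chi_i+P$ for all $i$, since otherwise there is no solution.

\subsection{Replacing one solution with another}
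Instead of enumerating $U$ and $V$, we enumerate a short summary of them, chosen so that any pair with the same summary is also a solution. The next lemma, proven in Appendix \ref{replace-proof}, identifies what one slice needs the summary to contain.

\begin{lemma}
\label{replace}
Let $D\in\F^{n_1\times n_2}$, and let $G$ satisfy $DGD=D$. For $U\in\F^{n_1\times P}$ and $V\in\F^{n_2\times P}$, define
\[N:=\{x\in\F^P:Ux\in\col(D)\},\qquad N':=\{y\in\F^P:Vy\in\col(D^\intercal)\}.\]
Suppose that $\wt U,\wt V$ have the same shapes as $U,V$, and that for all $x\in N$ and $y\in N'$,
\[\wt Ux\in\col(D),\qquad \wt Vy\in\col(D^\intercal),\qquad (\wt Vy)^\intercal G(\wt Ux)=(Vy)^\intercal G(Ux).\]
Then $\rank(D-\wt U\Lambda\wt V^\intercal)\le\rank(D-U\Lambda V^\intercal)$ for every $\Lambda\in\F^{P\times P}$.
\end{lemma}

Only the last hypothesis is nonlinear, and it consists of at most $P^2$ bilinear equations. A system with few such equations can be solved by a standard counting argument (cf. \cite{williams}), which we include in Appendix \ref{bilinear-proof}.

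\begin{lemma}
\label{bilinear}
Consider a system in unknown vectors $u,v$ that has any number of affine equations in $u$ alone or $v$ alone, and $k$ equations of the form $u^\intercal Mv=c$. We can find a solution, or report that none exists, in $O^*(q^k)$ time and polynomial space.
\end{lemma}

\subsection{The algorithm}
Set $t:=\lceil\sqrt{PR}\rceil$. Call $i\in[K]$ \textit{light} if $\chi_i\le t$, and \textit{heavy} otherwise. Light slices have rank $\le t+P$, and the number of heavy slices is $h\le R/t\le\sqrt{R/P}$. For each $i$, use Gaussian elimination to find $G_i$ s.t. $D_iG_iD_i=D_i$.

A \textit{guess} consists of the following data, each item of which imposes conditions on unknown matrices $\wt U,\wt V$:
\begin{itemize}
    \item At most $P$ triples $(i,x,u)$, where $i$ is light, $x\in\F^P$, and $u\in\col(D_i)$. Each imposes $\wt Ux=u$.
    \item At most $P$ triples $(i,y,v)$, where $i$ is light, $y\in\F^P$, and $v\in\col(D_i^\intercal)$. Each imposes $\wt Vy=v$.
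    \item For every heavy $i$, matrices $X_i,Y_i,H_i\in\F^{P\times P}$. These impose
    \[\col(\wt UX_i)\subseteq\col(D_i),\qquad \col(\wt VY_i)\subseteq\col(D_i^\intercal),\]
    \[(\wt VY_i)^\intercal G_i(\wt UX_i)=H_i.\]
\end{itemize}
For each guess, we use Lemma \ref{bilinear} to look for one pair $(\wt U,\wt V)$ meeting its conditions, and we return that pair if it satisfies \eqref{system}. If no guess succeeds, we report that there is no solution.

For correctness, suppose $(U,V)$ satisfies \eqref{system}, and let $N_i,N'_i$ be the spaces that Lemma \ref{replace} associates with $D_i,U,V$. We construct a guess that must succeed.

\medskip
\noindent\textbf{Light slices}: the space $\sum_{i\textrm{ light}}N_i\subseteq\F^P$ has a basis of at most $P$ vectors, each lying in $N_i$ for some light $i$. For each basis vector $x$, include the triple $(i,x,Ux)$. Do the same for $V$ and the spaces $N'_i$. These triples force $\wt U$ to agree with $U$ on $N_i$, and $\wt V$ to agree with $V$ on $N'_i$, for \textit{every} light $i$, including those that no triple mentions.

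\medskip
\noindent\textbf{Heavy slices}: choose $X_i,Y_i$ with column spans $N_i,N'_i$, and set $H_i:=(VY_i)^\intercal G_i(UX_i)$.

\medskip
The conditions of this guess are met by $(U,V)$, so Lemma \ref{bilinear} returns some pair $(\wt U,\wt V)$. That pair satisfies the hypotheses of Lemma \ref{replace} for every $i$, and therefore satisfies \eqref{system}.

\subsection{Time complexity}
There are at most $(1+Rq^{t+2P})^{2P}\cdot q^{3hP^2}$ guesses, and each has $hP^2$ bilinear equations. The total exponent of $q$ is thus at most
\[2Pt+4hP^2+O(P^2+P\log R)\le6P^{3/2}R^{1/2}+O(P^2+P\log R),\]
which is $O(P^{3/2}R^{1/2})$ because $P\le R$. Guesses are processed one at a time, so the space is polynomial. This proves Theorem \ref{main}.

Declaring every slice heavy gives the alternative bound $O^*(q^{4KP^2})$. Thus, for bounded $K$ and $P$, completion takes polynomial time however large $R$ is.

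\section{Proof of the lower bound}
\label{lower}
The algorithm spends $\Theta(P^2)$ of its exponent on each heavy slice. To show that this is necessary, we make one slice enforce one equation between $P\times P$ matrices, and we pack $P^{2-o(1)}$ clauses into each such equation on average.

\subsection{From formulas to matrix equations}
A \textit{matrix system of size $s$} has unknowns $X_1,\dots,X_{s-1}\in\F^{P\times P}$ and at most $s$ equations of the form
\[\sum_{a,b\in[s]}X_aC_{a,b}X_b=O,\]
where $X_0:=I_P$ and each equation has its own constants $C_{a,b}\in\F^{P\times P}$. We prove the following in Appendix \ref{pack-proof}.

\begin{lemma}
\label{pack}
Given a 3-CNF formula with $m$ clauses and an integer $P\ge1$, we can construct, in time polynomial in $m$ and $P$, a matrix system that is solvable if and only if the formula is satisfiable, and whose size $s$ satisfies
\[m/P^2\le s\le(1+m/P^2)\cdot2^{O(1+\sqrt{\log P})}.\]
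\end{lemma}

\subsection{From matrix equations to completion}
Given a matrix system of size $s$, let $n:=(s+1)P$. Split unknown matrices $U\in\F^{n\times P}$ and $W\in\F^{P\times n}$ into $P\times P$ blocks $U_0,\dots,U_s$ and $W_0,\dots,W_s$, and require:
\begin{enumerate}[(i)]
    \item $\sum_{0\le a\le s}W_aU_a=I_P$;
    \item $W_0U_0=I_P$;
    \item $W_0U_0+W_0U_a-W_aU_0=I_P$ for $1\le a<s$;
    \item $W_0U_0+\sum_{a,b\in[s]}W_aC_{a,b}U_b=I_P$ for each equation of the matrix system.
\end{enumerate}
These are $K$ equations of the form $WN_iU=I_P$ with constant $N_i\in\F^{n\times n}$, where $s+1\le K\le2s+1$ and $N_0=I_n$.

A solution of the matrix system satisfies them if we set $U_a=W_a=X_a$ for $a<s$, $W_s=I_P$, and $U_s=I_P-\sum_{a<s}X_a^2$. Conversely, take a solution $(U,W)$. By (ii), $U_0$ is invertible. Replacing $(U,W)$ with $(UU_0^{-1},U_0W)$ preserves every equation and makes $U_0=W_0=I_P$. Then (iii) gives $W_a=U_a$ for $a<s$, and by (iv) these blocks solve the matrix system.

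Now let $\T$ be the $K\times2n\times2n$ tensor with slices
\[D_0:=\M{O&O\\I_n&O},\qquad D_i:=\M{I_n&-N_i\\O&I_n}\quad(1\le i<K).\]
Set $\chi_0:=n-P$ and $\chi_i:=2n-P$ for $i\ge1$. The rows of $A$ are $\chi_i$ copies of the $i$-th unit vector for each $i$, and $P$ copies of the all-ones vector. These $K+1$ distinct vectors are dependent, any $K$ of them are independent, and the smallest multiplicity is $P$. Hence $A$ has defect $P$.

As in Section \ref{row}, this instance is solvable if and only if some $Y$ of rank $\le P$ satisfies $\rank(D_i-Y)\le\chi_i$ for all $i$. The condition for $i=0$ splits the rank-$n$ matrix $D_0$ into two summands whose ranks add up to at most $n$. This forces the row and column spans of $Y$ to lie in those of $D_0$, so
\[Y=\M{O&O\\UW&O}\quad\textrm{for some }U\in\F^{n\times P},\ W\in\F^{P\times n}.\]
For such $Y$, Schur complements give
\begin{align*}
\rank(D_0-Y)&=\rank(I_n-UW)=\chi_0+\rank(I_P-WU),\\
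\rank(D_i-Y)&=n+\rank(I_n-UWN_i)=\chi_i+\rank(I_P-WN_iU)\quad(i\ge1).
\end{align*}
So the instance is solvable exactly when (i)--(iv) are.

\subsection{Parameters}
We have $s^2P\le R\le O(s^2P)$, so $sP^2\le P^{3/2}R^{1/2}\le O(sP^2)$. Together with Lemma \ref{pack}, this proves the first part of Theorem \ref{main-lower}.

Taking $P=1$ gives $R=O(m^2)$, which proves the first consequence. For the second, we may assume $\gamma$ is rational by decreasing $\gamma$ and $\varepsilon$ slightly. Take $P:=\lfloor m^{2\gamma/(1+3\gamma)}\rfloor$. Then $P^2\le m$ and
\[m^{2/(1+3\gamma)}\le R\le m^{2/(1+3\gamma)+o(1)}.\]
Hence $P\le R^\gamma$ and $R^{(1+3\gamma)/2-\varepsilon}=o(m)$, so an algorithm with the stated running time would refute ETH.

\section{Unknown factor matrices}
\label{unknown}
Let $\cL\subseteq\F^{n_1\times n_2}$ be the span of the slices $\T_{i,:,:}$. A rank-$R$ CPD exists if and only if $\cL$ is contained in the span of at most $R$ rank-1 matrices, and $A$ can be found from those matrices by a linear system. For $R=\dim\cL$, the condition says that $\cL$ is spanned by its own rank-1 elements.

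\subsection{Rank equal to the dimension}
To prove Theorem \ref{minimal}, we search for matrices $b\times c\in\cL$ by fixing one element of $b$ at a time. For $b\in\F^k$, define the space of vectors $c$ that are still possible, and for $k\in[n_1]$, the freedom left in row $k$:
\begin{align*}
\cC(b)&:=\{c\in\F^{n_2}:\exists M\in\cL\textrm{ s.t. }M_{:k,:}=b\times c\},\\
\cZ_k&:=\{M_{k,:}:M\in\cL,\ M_{:k,:}=O\}.
\end{align*}
Both spaces can be computed by Gaussian elimination, and $\sum_k\dim\cZ_k=R$.

Let $h(t)$ count the indices $k$ with $\dim\cZ_k>t$. Choose the integer $t\ge0$ that minimizes $\sigma:=t+h(t)$. Since $h(t')\ge\sigma-t'$ for all $t'\ge0$, we have $R=\sum_{t'\ge0}h(t')\ge\sigma(\sigma+1)/2$, so $\sigma\le\sqrt{2R}$.

We run a depth-first search from each of the roots $(0,\dots,0,1)\in\F^k$, $1\le k\le n_1$. At a node $b\in\F^k$:
\begin{itemize}
    \item If $\dim\cC(b)\le t$: for each normalized $c\in\cC(b)$, output a basis of $\cL\cap\{b'\times c:b'\in\F^{n_1}\}$.
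    \item Else if $k=n_1$: output a basis of $\{b\times c:c\in\cC(b)\}$.
    \item Else: visit the children $(b,\beta)\in\F^{k+1}$ for all $\beta\in\F$.
\end{itemize}
We store an output only when it is independent of those already stored, so the space is polynomial.

Every output is a rank-1 element of $\cL$. Conversely, let $b\times c\in\cL$ have rank 1, with $b$ normalized. Then $c\in\cC(b_{:k})$ for all $k$, and the search follows the nonzero prefixes of $b$ until one of the first two cases applies. In either case, $b\times c$ is in the span of the output. The stored matrices therefore form a maximal independent set of rank-1 elements.

To bound the running time, give each node the weight $\omega(b):=\max(0,\dim\cC(b)-t)$. The next lemma, proven in Appendix \ref{weight-proof}, shows that branching usually only divides the weight among the children.

\begin{lemma}
\label{weight}
If $b\in\F^k$ with $k<n_1$, and $\dim\cZ_k\le t$, then $\sum_{\beta\in\F}\omega(b,\beta)\le\omega(b)$.
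\end{lemma}

At the remaining $h(t)$ levels, the total weight grows by a factor of at most $q$, since $\cC(b,\beta)\subseteq\cC(b)$. A root has weight $\le n_2$, so each level of its tree has at most $n_2q^{h(t)}$ nodes of positive weight. Only these nodes have children. The search thus visits $O^*(q^{h(t)})$ nodes and spends $O^*(q^t)$ time at each, for a total of $O^*(q^\sigma)$. This proves Theorem \ref{minimal}.

Theorem \ref{minimal-lower}(a) follows from a routine reduction, which we give in Appendix \ref{minimal-proof}.

\subsection{Rank one more than the dimension}
We now prove Theorem \ref{minimal-lower}(b). Consider CNF formulas with $m\ge3$ clauses, where each clause has exactly $q^2$ distinct variables and each variable occurs in at most $\delta$ clauses, for a constant $\delta\ge2$ depending only on $q$. Any 3-CNF formula can be brought to this form with linear blowup: replace the occurrences of each variable with copies joined in a cycle of implications, then pad each clause with fresh variables in all sign patterns. Let $s_{j,a}\in\{0,1\}$ be the value of variable $a$ that satisfies clause $j$, with $s_{j,a}:=0$ if $a$ is not in clause $j$.

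\subsubsection{Construction}
Choose 3-dimensional spaces $\cB_0,\dots,\cB_{m-1}\subseteq\F^k$, with $k=O(\log m)$, s.t. the sum of any $\le\delta+1$ of them is direct. To do so, take $3m$ distinct elements $\theta$ of an extension field of size $O(m)$, view the Vandermonde vectors $(1,\theta,\dots,\theta^{3\delta+2})$ as vectors over $\F$, and group them into triples.

Let $\lambda_j$ be a linear form on $\F^k$ that is nonzero on $\cB_j$. There are $q^2$ points $b\in\cB_j$ with $\lambda_j(b)=1$, and we label them $b_{j,a}$ by the variables $a$ of clause $j$. Let $\cG_a$ be the span of the at most $\delta<k$ points labeled by $a$. By directness, $b_{j,a'}\in\cG_a$ if and only if $a'=a$. Fix a matrix $\Theta_a\in\F^{k\times k}$ with nullspace $\cG_a$, and note that $\Theta_a\ne O$.

Our matrices $Z$ have $k$ rows. They consist of one \textit{clause column} $z_j$ for each clause and one $k\times k$ block $Z_a$ for each variable. On all such matrices, define the linear forms
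\[f_*(Z):=\sum_j\lambda_j(z_j),\qquad f_a(Z):=\tr(\Theta_aZ_a)+\sum_js_{j,a}\lambda_j(z_j).\]
Let $\cW:=\{Z:z_j\in\cB_j\textrm{ for all }j\}$, and let $\cL\subseteq\cW$ be the subspace where $f_*$ and all $f_a$ vanish. Then $\dim\cL=O(m\log^2m)$. It suffices to show that the formula is satisfiable if and only if $\cL$ lies in a space $\cL'$ of dimension $\le\dim\cL+1$ that is spanned by rank-1 matrices.

Both directions use the fact that for fixed $b$, the value $\tr(\Theta_a(b\times c))=c^\intercal\Theta_ab$ is always 0 if $b\in\cG_a$, and can be chosen freely through $c$ otherwise.

\subsubsection{From an assignment to a CPD}
Given a satisfying assignment $y$, let $\cL':=\{Z\in\cW:f_a(Z)=y_af_*(Z)\textrm{ for all }a\}$. Then $\cL$ is the nullspace of $f_*$ on $\cL'$, so $\dim\cL'\le\dim\cL+1$.

For each clause $j$, pick one of its variables $a$ with $y_a=s_{j,a}$. Let $M_j$ have clause column $j$ equal to $b_{j,a}$ and all other clause columns zero. For every variable $a'$, give $M_j$ a block $b_{j,a}\times c$ with $c^\intercal\Theta_{a'}b_{j,a}=y_{a'}-s_{j,a'}$. This is possible for $a'\ne a$, and for $a'=a$ both sides are 0. Thus $M_j$ is a rank-1 element of $\cL'$.

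By subtracting multiples of the $M_j$, we can make any $Z\in\cL'$ satisfy $\lambda_j(z_j)=0$ for all $j$, and hence $\tr(\Theta_aZ_a)=0$ for all $a$. Each clause column and each block then lies in $\cL$ on its own. Finally, the hyperplane $\tr(\Theta_aZ_a)=0$ is spanned by rank-1 matrices. Indeed, after changes of basis its equation is $\sum_{i<r}(Z_a)_{i,i}=0$, and it is spanned by the matrices $e_i\times e_{i'}$ that it contains, together with $(e_0+e_i)\times(e_0-e_i)$ for $0<i<r$. So $\cL'$ is spanned by rank-1 matrices.

\subsubsection{From a CPD to an assignment}
Suppose $\cL'$ exists. Write $\cL'=\cL+\F Y$, where $Y$ is a rank-1 matrix outside $\cL$, or $Y=O$ if $\cL'=\cL$. Projecting along $Y$ shows that $\cL$ is spanned by matrices $M-\alpha Y$ with $\rank(M)=1$.

The form $\lambda_j(z_j)$ is not identically zero on $\cL$, since a second clause column can cancel $f_*$ and the blocks can cancel the $f_a$. So for each $j$ there is some $E_j=M_j-\alpha_jY\in\cL$ on which this form is nonzero, with $\rank(M_j)=1$.

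Write a bar for restriction to the clause columns. Since $f_*(E_j)=0$, the matrix $\overline{E_j}$ has a nonzero column besides column $j$. It cannot have three nonzero columns, as they would be independent. So $\overline{E_j}$ has exactly two nonzero columns and rank exactly 2. It follows that $\overline Y\ne O$ and $\alpha_j\ne0$, and that the row and column spans of $\overline Y$ lie in those of $\overline{E_j}$. Rescale so that $\alpha_j=1$.

For every $j$, the indices of the nonzero columns of $\overline Y$ thus belong to a 2-element set containing $j$. As $m\ge3$, there is only one such index $i$. Column $i$ of $\overline Y$ lies in $\cB_i+\cB_j$ for all $j\ne i$, so it lies in $\cB_i$. For $j\ne i$, the rank-1 matrix $M_j=E_j+Y$ then has clause column $i$ in $\cB_i$ and nonzero clause column $j$ in $\cB_j$, so its clause column $i$ is zero.

Redefine $M_i:=Y$. Now for every $j$, the only nonzero clause column of $M_j$ is column $j$, this column lies in $\cB_j$, and $M_j-Y\in\cL$. Hence $f_*$ and all $f_a$ agree on $M_j$ and $Y$. Taking any $j\ne i$ shows that $f_*(Y)\ne0$.

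Set $y_a:=f_a(Y)/f_*(Y)$. For any clause $j$, we have $f_*(M_j)\ne0$, so the column span of $M_j$ is generated by $b_{j,a}$ for some variable $a$ of that clause. Since $b_{j,a}\in\cG_a$, we get $f_a(M_j)=s_{j,a}f_*(M_j)$, so $y_a=s_{j,a}$. Thus $y$ satisfies every clause.

\section{Future directions}
Our results leave the following questions open:
\begin{itemize}
    \item Can the factor $2^{O(1+\sqrt{\log P})}$ between Theorems \ref{main} and \ref{main-lower} be reduced to a constant?
    \item For fixed $r>1$, can we detect a nonzero matrix of rank $\le r$ in an arbitrary $R$-dimensional space in $O^*(q^{O(\sqrt R)})$ time?
\end{itemize}

\begin{appendices}
\section{}
\subsection{Rank of a perturbed matrix}
\label{replace-proof}
We prove Lemma \ref{replace}. If $u=D\xi$ and $v=D^\intercal\eta$, then $v^\intercal Gu=\eta^\intercal D\xi$. So the hypotheses do not depend on the choice of $G$, and they are preserved by changes of basis in $\F^{n_1}$ and $\F^{n_2}$. We may therefore assume $D=\M{I_r&O\\O&O}$ and $G=D^\intercal$.

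Split $U$ into its first $r$ rows $U_0$ and its remaining rows $U_1$, and split $V,\wt U,\wt V$ in the same way. Then $N$ and $N'$ are the nullspaces of $U_1$ and $V_1$. Consider the matrices
\[\M{D&U&O\\V^\intercal&O&I_P\\O&I_P&-\Lambda}\qquad\textrm{and}\qquad\Omega:=\M{O&U_1&O\\V_1^\intercal&-V_0^\intercal U_0&I_P\\O&I_P&-\Lambda}.\]
In the first, the bottom right $2P\times2P$ block has inverse $\M{\Lambda&I_P\\I_P&O}$ and Schur complement $D-U\Lambda V^\intercal$, while the top left block $I_r$ has Schur complement $\Omega$. Hence
\[\rank(D-U\Lambda V^\intercal)+2P=r+\rank(\Omega).\]
The same holds for $\wt U,\wt V$ and the analogous matrix $\wt\Omega$, so it suffices to show $\rank(\wt\Omega)\le\rank(\Omega)$.

The first two hypotheses say that $\wt U_1$ vanishes on $N$ and $\wt V_1$ vanishes on $N'$, so $\wt U_1=JU_1$ and $\wt V_1=J'V_1$ for some $J,J'$. The third says that $\Delta:=V_0^\intercal U_0-\wt V_0^\intercal\wt U_0$ satisfies $y^\intercal\Delta x=0$ for all $x\in N$, $y\in N'$. Let $\Pi$ be a projection of $\F^P$ onto $N$. Then $\Delta(I_P-\Pi)$ vanishes on $N$, and the columns of $\Delta\Pi$ lie in $(N')^\perp=\col(V_1^\intercal)$. So $\Delta=EU_1+V_1^\intercal E'$ for some $E,E'$.

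In $\Omega$, add $E$ times the first block row to the second block row, and add the first block column times $E'$ to the second block column. Only the central block changes, and it becomes $-\wt V_0^\intercal\wt U_0$. Then left-multiply the first block row by $J$ and right-multiply the first block column by $(J')^\intercal$. The result is $\wt\Omega$, and none of these steps increases rank.

\subsection{Systems with few bilinear equations}
\label{bilinear-proof}
To prove Lemma \ref{bilinear}, first solve the affine equations, stopping if they are inconsistent. Substituting their general solution leaves $k$ equations $g_j(u,v)=0$ in new unconstrained vectors $u\in\F^\ell$ and $v$, where each $g_j$ has the form
\[g(u,v)=u^\intercal(Mv+a)+b^\intercal v+c.\]
For such $g$, let $\nu(g):=\#\{(u,v):g=0\}-\#\{(u,v):g=1\}$. A vector $v$ with $Mv+a\ne0$ contributes equally to both counts, so
\[\nu(g)=q^\ell\left(\#\{v:Mv+a=0,\ b^\intercal v+c=0\}-\#\{v:Mv+a=0,\ b^\intercal v+c=1\}\right),\]
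which can be computed by Gaussian elimination.

For fixed $(u,v)$, the map $\lambda\mapsto\sum_j\lambda_jg_j(u,v)$ on $\F^k$ is identically zero if $(u,v)$ is a solution, and otherwise takes the values 0 and 1 equally often. The number of solutions is therefore $q^{-k}\sum_{\lambda\in\F^k}\nu(\sum_j\lambda_jg_j)$, which takes $O^*(q^k)$ time to compute. Fixing an element of $u$ or $v$ preserves the form of the equations, so we can find a solution by fixing elements one at a time while keeping this number positive.

\subsection{Packing clauses into matrix equations}
\label{pack-proof}
We prove Lemma \ref{pack}. One equation of a matrix system can define a new unknown as a product $X_aX_b$, or as a sum $\sum_a(C_aX_a+X_aC'_a)$ of any length with constant $C_a,C'_a$. We call either definition a \textit{step}.

Let $d:=\max(1,\lceil\sqrt{\log_2P}\rceil)$, and let $w$ be the largest positive integer with $(3w-2)^d\le P$. Then $w\le2^{\sqrt{\log_2P}}$. Also $P<(3w+1)^d\le(4w)^d$, so $Q:=w^{2d}$ satisfies $P^2/16^d\le Q\le P^2$.

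Label $(3w-2)^d$ of the indices in $[P]$ by the vectors in $[3w-2]^d\subset\mathbb{Z}^d$, whose elements we call \textit{digits}. A \textit{cell} is one of the $Q$ matrix positions $(i,j)$ with $i,j\in[w]^d$. A \textit{data matrix} is a $P\times P$ matrix that vanishes outside the cells. Two equations force an unknown $X$ to be a data matrix, namely $X=\Pi X$ and $X=X\Pi$ for a diagonal 0/1 matrix $\Pi$.

\subsubsection{Elementwise products}
We extract independent products from a matrix product using Behrend's spheres \cite{behrend}, in the manner of \cite{rs} \cite{cw}. Here we must also rearrange the elements in few steps. Define injections $[w]^2\to[3w-2]^2$ by
\[g_0(x,y):=(x,\,x+y),\qquad g_1(x,y):=(x+y,\,x+2y),\qquad g_2(x,y):=(x,\,x+2y),\]
and apply them to cells digit by digit. For $e\in\{0,1\}$, let $\Phi_e(X)$ contain $X_{i,j}$ at position $g_e(i,j)$ for each cell $(i,j)$, and zeros elsewhere. Let $\Psi(Z)$ be the data matrix whose cell $(i,j)$ contains the element of $Z$ at position $g_2(i,j)$.

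Each of these maps takes $O(dw^2)$ steps. To see this, let $E^\ell_{x',x}$ be the Kronecker product of $e_{x'}\times e_x$ at digit $\ell$ with identity matrices at the other digits, padded with zeros to shape $P\times P$. Then $\Phi_e$ is the composition, over $\ell\in[d]$, of the maps
\[X\mapsto\sum_{x,y\in[w]}E^\ell_{x',x}XE^\ell_{y,y'},\quad\textrm{where }(x',y')=g_e(x,y).\]
For $\Psi$, use $g_2$ and exchange the primed and unprimed subscripts.

For $\rho\in[dw^2]$, let $\Pi_\rho$ be the diagonal 0/1 matrix that selects the $j\in[w]^d$ with $\|j\|^2=\rho$. We claim that data matrices $X,Y$ satisfy
\begin{equation}
\label{hadamard}
X\circ Y=\sum_\rho\Psi\big(\Phi_0(X\Pi_\rho)\,\Phi_1(Y\Pi_\rho)\big)\,\Pi_\rho.
\end{equation}
Only $\rho=\|j\|^2$ contributes to cell $(i,j)$. Its contribution is the sum of $X_{i,j'}Y_{i'',j''}$ over all $j',i'',j''\in[w]^d$ with
\[\|j'\|^2=\|j''\|^2=\rho,\qquad i+j'=i''+j'',\qquad i''+2j''=i+2j.\]
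These conditions give $j'+j''=2j$, so $\|j'-j''\|^2=2\rho+2\rho-4\rho=0$. Hence $j'=j''=j$ and $i''=i$, which proves \eqref{hadamard}. An elementwise product thus takes $O(d^2w^4)$ steps.

More generally, take $k$ unknown data matrices $X_b$. We can compute up to $k$ sums $\sum_bX_b\circ C_{a,b}$, with constant data matrices $C_{a,b}$, in $O(kd^2w^4)$ steps in total. For each $\rho$, we compute every $\Phi_0(X_b\Pi_\rho)$ once, form each sum $\sum_b\Phi_0(X_b\Pi_\rho)\Phi_1(C_{a,b}\Pi_\rho)$ in a single step, and only then apply $\Psi$. With 0/1 constants, this lets each cell of each output copy the same cell of any one input. We call this operation a \textit{gather}.

\subsubsection{Permutations}
The elements of a list of $k$ data matrices are indexed by the product of $[k]$ and $2d$ copies of $[w]$. Every permutation of this set is a composition of $4d+1$ permutations, each of which changes only one of the $2d+1$ coordinates.

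This is the classical argument for rearrangeable networks \cite{benes}. Let $\pi$ permute the pairs $(i,j)$ with $i\in I$ and $j\in J$. Form a bipartite multigraph on two copies of $I$, with an edge from $i$ to $i'$ whenever $\pi(i,j)=(i',j')$. It is $|J|$-regular, so repeatedly removing perfect matchings gives a proper edge coloring with color set $J$ in polynomial time. Routing each pair through the color $c$ of its edge,
\[(i,j)\mapsto(i,c)\mapsto(i',c)\mapsto(i',j'),\]
factors $\pi$ into three permutations. Take $J$ to be one coordinate, and recurse on the middle permutation for all $c$ in parallel.

A permutation that changes only the coordinate in $[k]$ is a gather. A permutation that changes only one digit is a gather from the $kw$ matrices obtained by shifting that digit cyclically modulo $w$. Each shift permutes rows or columns, so it takes one step. An arbitrary permutation therefore takes $O(kd^3w^5)$ steps.

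\subsubsection{Encoding the formula}
Let $k:=\lceil m/Q\rceil$. By repeating literals and clauses, assume there are exactly $kQ$ clauses with three literals each. Identify the clauses with the pairs of an index $a\in[k]$ and a cell. For $e\in[3]$, an unknown data matrix $X_{a,e}$ stores the values of the variables in the $e$-th literals, and a constant data matrix $S_{a,e}$ stores the values that would satisfy those literals. We require that:
\begin{itemize}
    \item $(X_{a,0}-S_{a,0})\circ(X_{a,1}-S_{a,1})\circ(X_{a,2}-S_{a,2})=O$ for all $a\in[k]$;
    \item the list of all $X_{a,e}$ is unchanged by a fixed permutation whose cycles are the sets of occurrences of the individual variables.
\end{itemize}
The second requirement says that the stored values come from a single assignment, and the first says that this assignment satisfies every clause. All auxiliary unknowns are determined by their steps, so the system is solvable if and only if the formula is satisfiable. Its size is at least $k\ge m/P^2$, and at most $O(kd^3w^5)\le(1+m/P^2)\cdot2^{O(1+\sqrt{\log P})}$.

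\subsection{Weights in the search tree}
\label{weight-proof}
We prove Lemma \ref{weight}. If $\omega(b)=0$, all children have weight 0, so assume $\omega(b)>0$. For each $c\in\cC(b)$, choose $M\in\cL$ with $M_{:k,:}=b\times c$, depending linearly on $c$, and let $\phi(c):=M_{k,:}$. The possible values of row $k$ over all such $M$ form the coset $\phi(c)+\cZ_k$, so
\[\cC(b,\beta)=\{c\in\cC(b):\phi(c)-\beta c\in\cZ_k\}.\]
Since $\dim\cZ_k\le t$, some subspace $\cC'\subseteq\cC(b)$ of codimension $t$ meets $\cZ_k$ trivially. Let $\pi$ be a projection of $\F^{n_2}$ onto $\cC'$ that vanishes on $\cZ_k$.

Every $c\in\cC'\cap\cC(b,\beta)$ satisfies $\pi(\phi(c))=\beta c$, and this intersection has dimension at least $\omega(b,\beta)$. Eigenspaces of the map $\pi\phi:\cC'\to\cC'$ for distinct $\beta$ are independent, so $\sum_\beta\omega(b,\beta)\le\dim\cC'=\omega(b)$.

\subsection{Hardness when the rank equals the dimension}
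\label{minimal-proof}
We prove Theorem \ref{minimal-lower}(a). Take a formula with $m$ clauses, each on three distinct variables. Our column vectors $x$ have an element $x_a$ for each variable and one extra element $x_*$. If literal $e$ of clause $j$ is satisfied by giving variable $a$ the value $s$, define $\ell_{j,e}(x):=x_a-sx_*$. The three forms of any clause are linearly independent.

Let $\cL$ be the space of matrices with columns $z_*$ and $z_{j,e}$, for $j\in[m]$ and $e\in[3]$, s.t.
\[z_{j,0}+z_{j,1}+z_{j,2}=z_*,\qquad\ell_{j,e}(z_{j,e})=0\qquad\textrm{for all }j,e.\]
Since $\dim\cL=O(m^2)$, it suffices to show that $\cL$ is spanned by rank-1 matrices if and only if the formula is satisfiable.

Call $x\ne0$ \textit{good} if every clause $j$ has some $e$ with $\ell_{j,e}(x)=0$. The good vectors are exactly the nonzero columns $z_*$ of rank-1 elements of $\cL$, and the formula is satisfiable exactly when some good $x$ has $x_*\ne0$.

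Every vector is the column $z_*$ of some element of $\cL$, because the nullspaces of $\ell_{j,0}$ and $\ell_{j,1}$ add up to the whole space. So if rank-1 matrices span $\cL$, some good $x$ has $x_*\ne0$.

Conversely, suppose such $x$ exists. The unit vector of each variable is also good, since every clause contains another variable. Good vectors therefore span the whole space, and by subtracting rank-1 elements we can reduce any element of $\cL$ to one with $z_*=0$. The three columns of each clause $j$ then form an element of $\cL$ on their own. In a basis where $\ell_{j,0},\ell_{j,1},\ell_{j,2}$ are coordinate functions, the equations on these columns involve each row separately. So this element is a sum of single-row matrices in $\cL$, each of which has rank $\le1$.
\end{appendices}

\begin{thebibliography}{99}
\bibitem{bks} Barak, B., Kothari, P. K., \& Steurer, D. (2017).
Quantum entanglement, sum of squares, and the log rank conjecture.
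\url{https://arxiv.org/abs/1701.06321}

\bibitem{behrend} Behrend, F. A. (1946).
On sets of integers which contain no three terms in arithmetical progression.
\textit{Proceedings of the National Academy of Sciences, 32}(12), 331--332.

\bibitem{benes} Bene\v{s}, V. E. (1965).
\textit{Mathematical Theory of Connecting Networks and Telephone Traffic.} Academic Press.

\bibitem{bfs} Buss, J. F., Frandsen, G. S., \& Shallit, J. O. (1999).
The computational complexity of some problems of linear algebra.
\textit{Journal of Computer and System Sciences, 58}(3), 572--596.

\bibitem{cw} Coppersmith, D., \& Winograd, S. (1990).
Matrix multiplication via arithmetic progressions.
\textit{Journal of Symbolic Computation, 9}(3), 251--280.

\bibitem{domanov} Domanov, I., \& De Lathauwer, L. (2013).
On the uniqueness of the canonical polyadic decomposition of third-order tensors, Part II: Uniqueness of the overall decomposition.
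\url{https://arxiv.org/abs/1301.4603}

\bibitem{edmonds} Edmonds, J. (1971).
Matroids and the greedy algorithm.
\textit{Mathematical Programming, 1}, 127--136.

\bibitem{kernel} Goubin, L., \& Courtois, N. T. (2000).
Cryptanalysis of the TTM cryptosystem.
\textit{ASIACRYPT 2000}, 44--57.

\bibitem{hastad} H\r{a}stad, J. (1990).
Tensor rank is NP-complete.
\textit{Journal of Algorithms, 11}(4), 644--654.

\bibitem{ipz} Impagliazzo, R., Paturi, R., \& Zane, F. (2001).
Which problems have strongly exponential complexity?
\textit{Journal of Computer and System Sciences, 63}(4), 512--530.

\bibitem{jlv} Johnston, N., Lovitz, B., \& Vijayaraghavan, A. (2023).
Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond.
\url{https://arxiv.org/abs/2212.03851}

\bibitem{rs} Ruzsa, I. Z., \& Szemer\'edi, E. (1978).
Triple systems with no six points carrying three triangles.
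\textit{Colloquia Mathematica Societatis J\'anos Bolyai, 18}, 939--945.

\bibitem{sorensen} S{\o}rensen, M., \& De Lathauwer, L. (2015).
New uniqueness conditions for the canonical polyadic decomposition of third-order tensors.
\textit{SIAM Journal on Matrix Analysis and Applications, 36}(4), 1381--1403.

\bibitem{williams} Williams, R. R. (2018).
Counting solutions to polynomial systems via reductions.
\textit{Symposium on Simplicity in Algorithms (SOSA 2018).}

\bibitem{yang-fpt} Yang, J. (2024).
Fixed-parameter tractability of canonical polyadic decomposition over finite fields.
\url{https://arxiv.org/abs/2405.11699}

\bibitem{yang-faster} Yang, J. (2025).
Faster search for tensor decomposition over finite fields.
\url{https://arxiv.org/abs/2502.12390}

\bibitem{yang-max} Yang, J. (2026).
Maximal rank of $4\times4\times4$ and $k\times4\times3$ tensors over $\F_2$.
\url{https://arxiv.org/abs/2609.05648}
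\end{thebibliography}
\end{document}
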